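# Cross-Validation Near the Test-Set Rate: Subsample Selection, Shared Randomness, and the Number of Folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachum, Urbanke and Weinberger showed that $k$-fold cross-validation has worst-case mean squared error (MSE) $\Omega(\sqrt k/n)$ for empirical risk minimizers, and asked which algorithms can reach the rate $1/n$ of an independent test set. We show that, up to logarithmic factors, every algorithm can, once it may discard a small and suitably chosen part of its sample. We prove:

1. For every algorithm $\mathcal A$, every loss in $[0,1]$ and every $\varepsilon\in(0,1/2]$, there is a randomized rule that returns a single hypothesis produced by $\mathcal A$ from at least $(1-\varepsilon)n$ of the examples, and whose leave-one-out estimate has MSE
$$O\big(\log^3 n/(\varepsilon n)\big)$$
for every distribution and every $n$. With high probability, its risk exceeds that of $\mathcal A$ on a random subsample of the same size by $O(\log n/\sqrt{\varepsilon n})$. The rule shares part of its randomness across folds and is not computationally efficient.

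2. If $\mathcal A$ minimizes empirical risk over a class of VC dimension $d$, the same MSE bound holds with any $k\ge d$ folds. Conversely, every proper agnostic learner of $d$-dimensional parities has worst-case MSE $\Omega(\sqrt{d/k}/n)$ when $k\le cd/\log d$ and $n$ is large.

3. Shared randomness is necessary. Without it, every proper learner of a certain class of VC dimension $d$ has worst-case MSE at least $1/6$, for every $k$, at some sample size $n\ge d$.

## 1. Introduction

Cross-validation (CV) estimates the risk of one hypothesis by testing several others. It can fail because the errors on different folds are correlated, or because the tested hypotheses have a different risk from the one returned. Guarantees for CV usually exclude both failures by assuming that the algorithm is stable.

Nachum, Urbanke and Weinberger [NUW25, NUW26] showed that both failures occur for simple empirical risk minimizers (ERMs). The majority rule has fold covariance of order $\sqrt k/n$. For linear functions over a finite field, removing a fold can change the risk by a constant. We show that both obstacles can be removed by changing only the subset of examples on which the algorithm is run.

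### 1.1. Setup and Notation

Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss, and let $S^n=(Z_1,\dots,Z_n)$ be i.i.d. from $\mathcal D$. Write $L(h)=\mathbb E\,\ell(h,Z)$ and $L^*=\inf_{h\in\mathcal H}L(h)$. All maps are assumed measurable. In classification we use the $0$–$1$ loss, and a rule is *proper* if its outputs belong to the class being learned.

A *learning rule* $\mathcal B$ may use three kinds of randomness, all independent of the data:

- a uniform *tag* attached to each example, as in the treatment of nearest-neighbor ties [DW79];
- a *seed*;
- private *coins*.

The rule must be invariant under permutations of the tagged sample. During CV, the examples keep their tags and the seed stays fixed, while the coins are redrawn for each run. We call the tags and the seed *shared randomness*.

For $k\ge2$ dividing $n$, split $S^n$ into folds $S_1,\dots,S_k$ of size $m=n/k$, and let $S_{-i}$ be the sample without fold $i$. Define
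$$
\widehat L^{(k)}_{\rm CV}=\frac1n\sum_{i=1}^k\sum_{z\in S_i}\ell(\mathcal B(S_{-i}),z),
\qquad
\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D)=\mathbb E\big(\widehat L^{(k)}_{\rm CV}-L(\mathcal B(S^n))\big)^2 .
$$
The target is the risk of the hypothesis actually returned, with no averaging over the randomness of the rule. Following [NUW25], put
$$
\mathfrak R_{\rm CV}(\mathcal B)=\min_{k\mid n}\sup_{\mathcal D}\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D).
$$
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Logarithms are natural.

### 1.2. Background and Motivation

A constant classifier has $\mathfrak R_{\rm CV}=1/(4n)$. The question raised in [NUW25] is whether a rule that actually learns can approach this baseline. Their lower bound concerns exact ERMs, and their paper closes by asking which properties of algorithms and distributions permit the rate $1/n$.

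> **Question 1.** Can an arbitrary algorithm be brought close to the rate $1/n$, for all distributions, while keeping its hypotheses and essentially its accuracy?

The choice of $k$ is a long-standing issue [AC10]. The bound $\sqrt k/n$ favors few folds, but this could be a feature of exact minimization.

> **Question 2.** How many folds does a well-designed proper learner need to approach the rate $1/n$?

For a randomized rule there is one more choice to make, namely whether to redraw all of its randomness on each fold.

> **Question 3.** Does sharing randomness across folds change the attainable rate?

### 1.3. Our Contributions

**Question 1.** Yes, up to logarithmic factors. Theorem 4.1 turns any algorithm with a bounded loss into a rule $\mathcal B$, using shared randomness, with
$$\mathfrak R_{\rm CV}(\mathcal B)=O\big(\log^3n/(\varepsilon n)\big)$$
at every sample size. The rule discards at most an $\varepsilon$ fraction of the examples. There is no assumption of stability, convexity or bounded capacity.

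**Question 2.** About $d$ folds, in the worst case over classes of VC dimension $d$. When our construction is applied to an ERM, every $k\ge d$ gives the rate above, so additional folds carry no $\sqrt k$ penalty (Corollary 4.2). For parities, $k\le cd/\log d$ and large $n$, every proper agnostic learner loses a factor of order $\sqrt{d/k}$ (Theorem 4.3).

**Question 3.** Yes. With private coins alone, proper learners of a $d$-dimensional class can be forced to have constant MSE, for every $k$, at some $n\ge d$ (Theorem 4.4).

**On the scope of these results.** They concern the statistical limits of CV. Our rule averages over all orderings of its sample in order to select a subsample, so it is not a practical procedure. We also do not claim to improve on reserving $\varepsilon n$ examples as a test set.

## 2. Preliminaries on Algorithmic Stability

Hypothesis stability asks two runs to return similar predictors. We use two weaker properties. Let $\mu_S(z)$ be the mean of $\ell(\mathcal B(S),z)$ over the private coins, with $\mu_\emptyset=0$. Let $S_{-12}$ be the sample without its first two folds.

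**Definition 2.1 (Mean Stability and Risk Stability).** With $Z\sim\mathcal D$ independent of everything else, put
$$
\alpha=\mathbb E\big(\mu_{S_{-1}}(Z)-\mu_{S_{-12}}(Z)\big)^2,
\qquad
\beta=\mathbb E\big(L(\mathcal B(S^n))-L(\mathcal B(S_{-1}))\big)^2 .
$$

The first quantity controls the covariance of the fold errors. The second dominates the squared loss stability of [NUW25]. The next lemma is a version of a standard argument [RW78, DW79, KLVV13].

**Lemma 2.2.** Every learning rule satisfies
$$\mathrm{MSE}^{(k)}_{\rm CV}\le\frac1{2n}+\frac{2\alpha}m+2\beta .$$

*Proof.* Write $G_if=\frac1m\sum_{z\in S_i}f(z)-\mathbb Ef(Z)$ and $\xi_i=G_i\,\ell(\mathcal B(S_{-i}),\cdot)$. The error of CV equals
$$
\frac1k\sum_i\xi_i+\frac1k\sum_i\big[L(\mathcal B(S_{-i}))-L(\mathcal B(S^n))\big].
$$
The second average has second moment at most $\beta$, and $\mathbb E\xi_i^2\le1/(4m)$. Since the coins of different runs are independent,
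$$
\mathbb E\,\xi_1\xi_2
=\mathbb E\big[G_1\mu_{S_{-1}}\cdot G_2\mu_{S_{-2}}\big]
=\mathbb E\big[G_1(\mu_{S_{-1}}-\mu_{S_{-12}})\cdot G_2(\mu_{S_{-2}}-\mu_{S_{-12}})\big].
$$
Each of the three added terms vanishes, because one factor does not depend on a fold over which the other has mean zero. Cauchy–Schwarz now gives $\mathbb E\xi_1\xi_2\le\alpha/m$. Thus the first average has second moment at most $1/(4n)+\alpha/m$. ∎

The difficulty is to make $\alpha$ and $\beta$ small together. Training on a fresh random half of the sample makes $\alpha$ small. But if the algorithm succeeds on some halves and fails on others, then $\beta$ can be constant.

## 3. Prior Work

Bounds on CV under stability assumptions go back to [RW78, DW79] and were developed in [KR99, KLVV13]. For smooth, strongly convex regularized ERM in proportional dimensions, [ZRM26] identifies $\sqrt n$ as the critical number of folds, up to logarithms. The quantity $\mathfrak R_{\rm CV}$ and the lower bound $\sqrt k/n$ are from [NUW25, NUW26].

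The closest positive results for arbitrary algorithms use averaging. Blum, Kalai and Langford [BKL99] estimate the risk of a random mixture of the trained hypotheses. Soloff, Barber and Willett [SBW24] prove that bagging stabilizes any algorithm with bounded predictions; see also [BS26]. Neither the mixture bound nor the bagging bound controls the risk of a single member of the ensemble. Subsampling also yields stability in [SSSS10], at the price of using a vanishing fraction of the data.

Our proofs borrow several ideas.

- Shared randomness is used to make discrete choices agree in replicable learning [ILPS22].
- Averaging over a temperature to concentrate a Gibbs measure is familiar from spin glasses [GG98].
- Lemma A.2 is an entropy telescoping argument in the spirit of [Mon08, RT12].
- Inequality (B.1) is the variance bound behind [SBW24].
- The passage to a homogeneous set in Theorem 4.4 follows the use of Ramsey's theorem in [ALMM19].

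## 4. Results

### 4.1. A Near-Optimal Rate for Every Algorithm

The base algorithm $\mathcal A$ may be randomized and need not be symmetric. Call $\mathcal B$ an *$\varepsilon$-subsample rule for $\mathcal A$* if, given $n$ examples, it always returns an output of $\mathcal A$ on an ordered subsample of size at least $(1-\varepsilon)n$.

Let $\rho=\rho_n(\mathcal A,\mathcal D)$ be the smallest nonnegative number such that
$$
\mathbb P\big(L(\mathcal A(S^t))>L^*+\rho\big)\le1/n\qquad\text{for all } n/4\le t\le n .
$$
Always $\rho\le1$.

**Theorem 4.1 (Main Theorem).** For every algorithm $\mathcal A$ and every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-subsample rule $\mathcal B$ for $\mathcal A$, using shared randomness, such that the following hold for all $\mathcal D$ and all $n\ge2$.

**(A) Accuracy.** With probability at least $1-Cn^{-3}$,
$$\sqrt{L(\mathcal B(S^n))}\le\sqrt{L(h_0)}+\frac{C\log n}{\sqrt{\varepsilon n}} .$$
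Here $h_0$ is the output of $\mathcal A$ on the first $n_0$ examples in the order of their tags. The size $n_0\ge(1-\varepsilon)n$ is independent of the data, and is also the size of the subsample that $\mathcal B$ selects.

**(B) Cross-validation error.** For every $k\ge2$ dividing $n$,
$$
\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D)\le\frac C\varepsilon\Big(\frac{\log^3n}n+\frac{\rho^2\log^2n}k\Big).
$$
In particular, taking $k=n$ gives $\mathfrak R_{\rm CV}(\mathcal B)\lesssim\log^3n/(\varepsilon n)$.

*Proof.* The rule is defined in Section 4.2 and analyzed in Appendix A. ∎

The rule does not depend on $k$ or $\rho$. Because (A) compares square roots, it also preserves fast rates, up to a constant factor and an additive $O(\log^2n/(\varepsilon n))$.

**Corollary 4.2 (ERM on a Subsample).** Let $\mathcal A$ be any ERM over a class of VC dimension $d\ge1$. Then $\mathcal B$ is proper, its expected excess risk is $O(\sqrt{d/n}+\log n/\sqrt{\varepsilon n})$, and
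$$
\sup_{\mathcal D}\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D)\lesssim\frac{\log^3n+(d/k)\log^2n}{\varepsilon n}.
$$

*Proof.* With probability at least $1-\delta$, an ERM on $t$ examples has excess risk $O(\sqrt{(d+\log(1/\delta))/t})$ [Tal94]. Hence $\rho^2\lesssim(d+\log n)/n$ and $\mathbb EL(h_0)-L^*\lesssim\sqrt{d/n}$. Apply Theorem 4.1. ∎

For fixed $\varepsilon$ and $d\ge\log^2n$, this excess risk has the optimal agnostic order.

### 4.2. The Subsample Rule

Call $\lambda(h)=\sqrt{L(h)}$ the *level* of $h$. The rule first chooses a level, from coarse to fine precision. It then draws an output of $\mathcal A$ near that level.

**Parameters.** The seed consists of independent uniform variables $\zeta,V_1,V_2,\dots\in(0,1]$ and $U_1,U_2,\dots\in(1,2]$. Given $n$ examples, take the largest point of the grid $\{e^{\varepsilon(i+\zeta)/2}:i\in\mathbb Z\}$ that is at most $n$. Its ceiling is the *budget* $N$. Put
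$$
v=\Big\lfloor\frac{\varepsilon N}{4\log N}\Big\rfloor,\qquad\delta_j=2^{-j},\qquad\Lambda_j=\frac{v\delta_j^2}{18}.
$$
Let $J$ be the largest $j\ge1$ with $\Lambda_j\ge10\log N$. If there is none, or if $N<3$, put $J=v=0$. Define
$$
n_0=N-2Jv,\qquad n_j=n_0+(2j-1)v+\lceil vV_j\rceil\quad(1\le j\le J).
$$
Since $J\le\log N$, we have $n_0\ge(1-\varepsilon/2)N\ge(1-\varepsilon)n$. Also $n_{j-1}+v\le n_j\le N$. Sort the examples by their tags, and let $T_j$ consist of the first $n_j$.

**A tree of samplers.** A node of depth $j$ is a word $p=(a_1,\dots,a_j)\in\{-4,\dots,4\}^j$, with center $c_p=\sum_ia_i\delta_i$. Each node has a sampler $Q_p$, which turns $n_j$ examples into a distribution on hypotheses. At the root, $Q_\emptyset=\mathcal A$.

Let $p$ have depth $j-1$, let $pa$ be a child, and let $T$ be any sample of size at least $n_{j-1}+v$. Consider the following experiment.

1. Permute $T$ uniformly at random.
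2. With probability $1/2$, draw $h$ from $Q_p$ applied to the first $n_{j-1}$ examples. Otherwise draw $h$ from $\mathcal A$ applied to the first $n_0$.
3. Let $\widehat L$ be the average loss of $h$ on examples $n_{j-1}+1,\dots,n_{j-1}+v$. Say that $h$ *passes at $pa$* if $|\sqrt{\widehat L}-c_{pa}|\le\delta_j$.
4. Give the outcome weight $1$ if $h$ passes, and weight $e^{-18\Lambda_j}$ otherwise.

Let $W_{pa}(T)\in[e^{-18\Lambda_j},1]$ be the expected weight. Let $Q_{pa}(T)$ be the law of $h$ after reweighting and normalizing.

**The output.** Start at the root. From a node $p$ of depth $j-1$, use the private coins to move to $pa$ with probability
$$
q_p(a)\ \propto\ W_{pa}(T_j)\,e^{-U_j\Lambda_ja}. \tag{4.1}
$$
On reaching a node $p$ of depth $J$, return a draw from $Q_p(T_J)$. By induction on the depth, this is an output of $\mathcal A$ on $n_0$ of the examples.

**Idea of the proof.** If two runs first disagree at step $j$, their risks differ by $O(\delta_j)$. For leave-one-out we can therefore afford a disagreement probability of about $1/(v\delta_j^2)\asymp1/\Lambda_j$. The random tilt in (4.1) achieves this, because it spreads the log-odds over an interval of length at least $\Lambda_j$. The tilt may select hypotheses as rare as $e^{-O(\Lambda_j)}$. This is exactly the rarity at which $v$ validation examples still determine the level to within $\delta_j$. Passing to the sampler $Q_{pa}$ makes these hypotheses typical, so the next step can work at a finer scale.

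### 4.3. A Minimax Lower Bound for Few Folds

Let $\mathbf{Lin}_2(d)$ be the class of parities on $\mathbb F_2^d$. It has VC dimension $d$.

**Theorem 4.3.** Let $d\ge2$, $2\le k\le cd/\log d$ and $k\mid n$. Let $\mathcal B$ be any proper rule for $\mathbf{Lin}_2(d)$, with or without shared randomness. Suppose that its expected excess risk on $n-n/k$ examples is at most $1/(2048k)$ for every distribution. Then
$$\sup_{\mathcal D}\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D)\ge\frac cn\sqrt{\frac dk}.$$

*Proof.* See Appendix B. ∎

Every proper agnostic learner satisfies the hypothesis for all large $n$. A learner with excess risk $O(\sqrt{d/n})$ satisfies it once $n\ge Cd^3$. For such $n$, if $n$ is also polynomial in $d$, Corollary 4.2 and Theorem 4.3 show that $d$ is the critical number of folds for the rate $\operatorname{polylog}(n)/n$, up to logarithmic factors.

The theorem also shows what is gained by discarding examples. For an exact ERM over $\mathbf{Lin}_2(d)$ and $n\ge Cd^2$, apply it when $k\le\sqrt d$, and apply the bound $\Omega(\sqrt k/n)$ of [NUW25] otherwise. This gives $\mathfrak R_{\rm CV}=\Omega(d^{1/4}/n)$.

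### 4.4. The Necessity of Shared Randomness

For a real polynomial $P$ of degree less than $d$, let $h_P:\mathbb R^2\to\{0,1\}$ be the indicator of its graph. These functions form a class of VC dimension $d$.

**Theorem 4.4.** Let $d\ge2$, and let $\mathcal B$ be a proper rule for this class that uses neither tags nor a seed. Suppose that on $n^*$ examples its expected risk is at most $1/2$ for every realizable distribution. Then there are $n\in[d,n^*]$ and a realizable $\mathcal D$ such that
$$\mathrm{MSE}^{(k)}_{\rm CV}(\mathcal B,\mathcal D)\ge1/6\qquad\text{for every }k\ge2\text{ dividing }n.$$

*Proof.* Give $P$ independent standard Gaussian coefficients. Let $\Omega=\{(u,P(u)):u\in\mathbb N\}$, with every point labeled $1$. For finite $S\subset\Omega$, let $f(S)$ be the probability over the coins that $\mathcal B(S)=h_P$.

Given fewer than $d$ of its values, $P$ has an atomless conditional law. So almost surely $f(S)=0$ for all of the countably many $S$ with $|S|<d$. Fix such a $P$.

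Color $S$ *low* if $f(S)<1/4$, *high* if $f(S)>3/4$, and *middle* otherwise. By the infinite Ramsey theorem, applied once for each size, $\Omega$ has an infinite subset on which the color of a set of size at most $n^*$ depends only on its size.

Let $\mathcal D$ be uniform on $M$ points of this subset, and let $M\to\infty$. Samples of size at most $n^*$ have distinct points with probability $1-o(1)$. The hypothesis $h_P$ has risk $0$, and every other hypothesis has risk at least $1-d/M$. Thus sizes below $d$ are low, and $n^*$ is not. Let $n$ be the first size that is not low.

If $n$ is middle, the coins of the full-sample run give $L(\mathcal B(S^n))$ an expected conditional variance of at least $3/16-o(1)$. The CV estimate does not depend on these coins, so its MSE is at least as large.

If $n$ is high, then $\mathbb EL(\mathcal B(S^n))\le1/4+o(1)$. Every smaller size is low, so $\mathbb E\widehat L^{(k)}_{\rm CV}\ge3/4-o(1)$. The MSE is therefore at least $1/4-o(1)$. In both cases, take $M$ large. ∎

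When $\mathcal A$ is an ERM and $\varepsilon$ is fixed, guarantee (A) supplies $n^*=O(d)$. Letting $d\to\infty$ shows that Theorem 4.1 is false for rules with private coins alone.

## 5. Conclusion

For any algorithm and any bounded loss, a suitable randomized choice of training subset brings leave-one-out CV within a polylogarithmic factor of the test-set rate. For proper learning of VC classes, the critical number of folds is the dimension, up to logarithms and in the regime described after Theorem 4.3. Some randomness must be shared across folds.

Three questions remain. We do not know whether the logarithmic factors are necessary, or whether polynomially many calls to $\mathcal A$ suffice. For $k\ll d$, we have located the penalty only between $\sqrt{d/k}$ and $d/k$, up to logarithms.

## References

- [AC10] S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys* 4, 2010.
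- [ALMM19] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- [BKL99] A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.
- [BS26] R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
- [DW79] L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25, 1979.
- [GG98] S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31, 1998.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- [KLVV13] R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *ICML*, 2013.
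- [KR99] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11, 1999.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 2008.
- [NUW25] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.
- [NUW26] I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.
- [RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [RW78] W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6, 1978.
- [SBW24] J. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR* 25, 2024.
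- [SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.
- [Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
- [ZRM26] H. Zou, K. Rahnama Rad and A. Maleki. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189, 2026.

## Appendix A. Proof of Theorem 4.1

Both claims are trivial if $\varepsilon n\le C_0\log^2n$, where $C_0$ is a large absolute constant. Assume otherwise. Then every run on between $n/3$ and $n$ examples has $n/4\le N\le n$ and $J\ge1$, and
$$
v\asymp\frac{\varepsilon n}{\log n},\qquad9^J\le N^2,\qquad10\log N\le\Lambda_J<40\log N,\qquad\delta_J^2\lesssim\frac{\log n}v. \tag{A.1}
$$
Conditionally on the tags and the seed, the sorted examples are i.i.d.

If $\widehat L$ is the average loss of $h$ on $v$ independent examples, then
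$$
\mathbb P\big(|\sqrt{\widehat L}-\lambda(h)|>s\big)\le2e^{-vs^2}. \tag{A.2}
$$
This follows from the relative entropy form of Hoeffding's inequality [Hoe63, Theorem 1] and the bound $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

### A.1. The Output Has the Selected Level

**Lemma A.1.** Let $p_J$ be the final node of a run and $h$ its output. Conditionally on the tags and the seed, with probability at least $1-Cn^{-3}$,
$$|\lambda(h)-c_{p_J}|\le2\delta_J\qquad\text{and}\qquad c_{p_J}\le\lambda(h_0)+\delta_J/2 .$$

*Proof.* For every node $p$, draw a witness $g_p\sim Q_p(T_{|p|})$, independently of the walk given the sample. We may take $h_0=g_\emptyset$ and $h=g_{p_J}$.

Fix $p$ of depth $j-1$, a child $pa$, and $g\in\{g_p,g_\emptyset\}$. Test $g$ on examples $n_{j-1}+1,\dots,n_{j-1}+v$ in the order of the tags, and abbreviate $W_{pa}=W_{pa}(T_j)$. Each of the following statements fails with probability $O(e^{-\Lambda_j/2})$.

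**(i)** *The test of $g$ satisfies $|\sqrt{\widehat L}-\lambda(g)|\le\delta_j/2$.* This is (A.2).

**(ii)** *If $g$ passes at $pa$, then $W_{pa}\ge e^{-\Lambda_j/2}$.* Let $K$ be the expected weight in the experiment when the permutation is the identity. Given the sample, $g$ passes with probability at most $2K$. The event $E=\{W_{pa}<e^{-\Lambda_j/2}\}$ is symmetric in $T_j$, and $W_{pa}$ is the symmetrization of $K$. So the failure probability is at most $2\mathbb E[K\mathbf 1_E]=2\mathbb E[W_{pa}\mathbf 1_E]\le2e^{-\Lambda_j/2}$.

**(iii)** *If $W_{pa}\ge e^{-17\Lambda_j}$, then $|\lambda(g_{pa})-c_{pa}|\le2\delta_j$.* By (A.2), outcomes whose level is more than $2\delta_j$ from $c_{pa}$ have expected total weight at most $2e^{-v\delta_j^2}+e^{-18\Lambda_j}=3e^{-18\Lambda_j}$. After normalization, the failure probability is at most $3e^{-\Lambda_j}$.

**(iv)** *The move made at step $j$ has transition probability at least $e^{-\Lambda_j/2}$.* There are only nine moves.

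By (A.1) and a union bound, all these statements hold at all nodes with probability at least $1-Cn^{-3}$. Assume that they do.

Suppose that the walk moves from $p$ to $pa$ at step $j$, and that some child $pb$ has $W_{pb}\ge e^{-\Lambda_j/2}$. By (iv) and (4.1),
$$W_{pa}\ge e^{-\Lambda_j}e^{U_j\Lambda_j(a-b)} .$$
Since $1<U_j\le2$, $a-b\ge-8$ and $W_{pa}\le1$, it follows that
$$W_{pa}\ge e^{-17\Lambda_j}\qquad\text{and}\qquad a\le b. \tag{A.3}$$

We show by induction that the node $p_j$ visited at depth $j$ satisfies
$$|\lambda(g_{p_j})-c_{p_j}|\le2\delta_j\qquad\text{and}\qquad c_{p_j}\le\lambda(g_\emptyset)+\delta_j/2 .$$
Both inequalities hold at the root. Let $p=p_{j-1}$. The centers of its children form a grid of spacing $\delta_j$ on $I=[c_p-4\delta_j,c_p+4\delta_j]$.

By induction, $\lambda(g_p)\in I$. By (i), $g_p$ passes at the child $pb$ with the nearest center, and (ii) gives $W_{pb}\ge e^{-\Lambda_j/2}$. Now (A.3) and (iii) give the first inequality.

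The second inequality is immediate if $\lambda(g_\emptyset)>c_p+4\delta_j$. Otherwise $\lambda(g_\emptyset)\in I$, because $\lambda(g_\emptyset)\ge c_p-\delta_j$ by induction. Then $g_\emptyset$ passes at its nearest child $pb$, and (ii) and (A.3) give $c_{p_j}\le c_{pb}\le\lambda(g_\emptyset)+\delta_j/2$. ∎

Together with (A.1), this proves part (A). On the same event,
$$L^*\le L(h)\le L(h_0)+5\delta_J. \tag{A.4}$$

### A.2. Technical Lemmas

Put $\varphi(x)=\min(x^2,|x|)$. We use the inequalities
$$
\varphi(x+y)\le4\varphi(x)+4\varphi(y),\qquad|x|\le1+\varphi(x),\qquad\varphi(x)\lesssim\log\cosh(x/2).
$$

The first lemma says that the logarithm of a U-statistic changes little at a random sample size, even if the statistic was selected using the data.

**Lemma A.2 (Selected U-Statistics).** Let $Z_1,Z_2,\dots$ be i.i.d., and let $P$ take at most $M$ values, with a conditional law that depends only on $Z_1,\dots,Z_r$. For each value $p$ and each $t\ge r$, let $X_p(t)$ be the U-statistic on $Z_1,\dots,Z_t$ of a kernel of order at most $r$ with values in $[e^{-D},1]$. If $t$ is independent and uniform on $v$ consecutive integers, all at least $r$, then
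$$
\mathbb E\,\varphi\Big(\log\frac{X_P(t)}{X_P(t+m)}\Big)\lesssim\frac{m(D+\log M)}v .
$$

*Proof.* Fix $t$. Let $\mathcal G_t$ be the $\sigma$-field of events of the sequence that are symmetric in its first $t$ coordinates, and put $\pi_p(t)=\mathbb P(P=p\mid\mathcal G_t)$. Let $R_p=X_p(t)/X_p(t+m)$. By exchangeability, $\mathbb E[R_p\mid\mathcal G_{t+m}]=1$. Conditioning on $\mathcal G_t$, and then on $\mathcal G_{t+m}$, gives
$$
\mathbb E\Big[\frac{1+R_P}2\cdot\frac{\pi_P(t+m)}{\pi_P(t)}\Big]\le\sum_p\mathbb E\Big[\frac{1+R_p}2\,\pi_p(t+m)\Big]=1 .
$$
Apply Jensen's inequality and the identity $\log\frac{1+R}2=\frac12\log R+\log\cosh(\frac12\log R)$. We obtain
$$
\mathbb E\log\cosh\big(\tfrac12\log R_P\big)\le\Phi(t+m)-\Phi(t),
\qquad
\Phi(t)=\tfrac12\mathbb E\log X_P(t)-\mathbb E\log\pi_P(t).
$$
The case $m=1$ shows that $\Phi$ is nondecreasing. Its second term is a conditional entropy, so $-D/2\le\Phi\le\log M$. Summing over $v$ consecutive values of $t$ counts each increment of $\Phi$ at most $m$ times. ∎

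**Lemma A.3 (Random Tilts).** Let $x,x'\in\mathbb R^{\{-4,\dots,4\}}$ and $\Delta=\max_a|x_a-x'_a|$. Let $\Lambda>0$, let $U$ be uniform on $(1,2]$, and put $q(a)\propto e^{x_a-U\Lambda a}$ and $q'(a)\propto e^{x'_a-U\Lambda a}$. Then
$$
\mathbb E\sum_{a\ne b}q(a)q'(b)\lesssim\frac{1+\varphi(\Delta)}\Lambda,
\qquad
\mathbb E\,\mathrm{TV}(q,q')^2\lesssim\frac{\varphi(\Delta)}\Lambda .
$$

*Proof.* Let $\Gamma=\sum_{a\ne b}q(a)q'(b)\le1$. For $a\ne b$, put $y=x_a-x_b-U\Lambda(a-b)$. Then
$$q(a)q'(b)\le\min(1,e^y,e^{2\Delta-y}).$$
The right side has integral $2+2\Delta$ over $\mathbb R$, and $y$ has density at most $1/\Lambda$. This proves the first bound.

Since $\mathrm{TV}(q,q')\le\Gamma$, the second bound follows when $\Delta\ge1$. For $\Delta\le1$, write
$$q(a)-q'(a)=\sum_{b\ne a}\big[q(a)q'(b)-q'(a)q(b)\big].$$
Each bracket has absolute value at most $(e^{2\Delta}-1)q(a)q'(b)$. Hence $\mathrm{TV}(q,q')^2\lesssim\Delta^2\Gamma$, and the first bound applies. ∎

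### A.3. Comparing Two Runs

Let $(S,S')$ be either $(S^n,S_{-1})$ or, when $k\ge3$, $(S_{-1},S_{-12})$. In both cases $|S'|\ge n/3$. The budgets of the two runs can differ only if the random grid meets $(|S'|,|S|]$. Therefore
$$
\mathbb P(\text{the budgets differ})\le\frac2\varepsilon\log\frac{|S|}{|S'|}\le\frac{6m}{\varepsilon n}. \tag{A.5}
$$

Condition on the tags and on a value of $\zeta$ for which the budgets agree. The runs then have the same parameters. Primes refer to the run on $S'$. Let $\pi_p$ be the probability over the coins that the walk visits $p$. For $p$ of depth $j-1$, put
$$
w_p=\min(\pi_p,\pi'_p),\qquad\Delta_p=\max_a\Big|\log\frac{W_{pa}(T_j)}{W_{pa}(T'_j)}\Big| .
$$
We define $w_p$ in the same way at depth $J$. At each depth the $w_p$ sum to at most $1$. We claim that
$$
\mathbb E\sum_{|p|=j-1}w_p\,\varphi(\Delta_p)\lesssim\frac{m\Lambda_j}v. \tag{A.6}
$$

To see this, fix $a$ and condition on $(U_i,V_i)_{i<j}$. Each $W_{pa}$ is now a U-statistic of order $n_{j-1}+v$, whose kernel does not depend on $n_j$. The law of the node at depth $j-1$ depends only on the first $n_{j-1}$ examples of the run.

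Let $T^+$ consist of the first $n_j+m$ examples of $S$. These exist because $n_j\le N\le|S'|$, and they include both $T_j$ and $T'_j$. Thus
$$
w_p\,\varphi\Big(\log\frac{W_{pa}(T_j)}{W_{pa}(T'_j)}\Big)
\le4\pi_p\,\varphi\Big(\log\frac{W_{pa}(T_j)}{W_{pa}(T^+)}\Big)+4\pi'_p\,\varphi\Big(\log\frac{W_{pa}(T'_j)}{W_{pa}(T^+)}\Big).
$$
For each value of $n_j$, the two terms on the right have the same expectation, since $T'_j$ followed by the rest of $T^+$ is again an i.i.d. sequence. Sum over $p$ and apply Lemma A.2 with $t=n_j$, $D=18\Lambda_j$ and $\log M\le J\log9\lesssim\Lambda_j$. Summing over the nine values of $a$ proves (A.6).

The variable $U_j$ is independent of all $w_p$ and $\Delta_p$ at depth $j-1$. Lemma A.3 and (A.6) therefore give
$$
\mathbb E\sum_{|p|=j-1}w_p\,\mathrm{TV}(q_p,q'_p)^2\lesssim\frac mv. \tag{A.7}
$$
With independent coins, both walks visit $p$ with probability $\pi_p\pi'_p\le w_p$. So they also give
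$$
\mathbb P(\text{the walks first differ at step }j)\lesssim\frac1{\Lambda_j}+\frac mv. \tag{A.8}
$$

### A.4. Mean Stability

If $k=2$, then $\alpha/m\le2/n$. Let $k\ge3$, take $(S,S')=(S_{-1},S_{-12})$, and suppose that the budgets agree. Fix $z$. For a node $p$ of depth $J$, let $f_p$ be the mean of $\ell(h,z)$ under $Q_p(T_J)$.

Couple the two walks maximally at each step. Both visit $p$ with probability at most $w_p$, so
$$
|\mu_S(z)-\mu_{S'}(z)|\le\sum_{|p|<J}w_p\,\mathrm{TV}(q_p,q'_p)+\sum_{|p|=J}w_p|f_p-f'_p|. \tag{A.9}
$$

For $p$ of depth $J-1$, define $\widetilde W_{pa}$ like $W_{pa}$, with each weight multiplied by $(1+\ell(h,z))/2$. Define $\widetilde\Delta_p$ accordingly. The new kernels take values in $[e^{-18\Lambda_J}/2,1]$, so the proof of (A.6) applies to $\widetilde\Delta_p$ as well. Since $(1+f_{pa})/2=\widetilde W_{pa}/W_{pa}\in[1/2,1]$,
$$
|f_{pa}-f'_{pa}|^2\le\min(1,2\Delta_p+2\widetilde\Delta_p)^2\lesssim\varphi(\Delta_p)+\varphi(\widetilde\Delta_p).
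$$
As $w_{pa}\le w_p$, it follows that
$$\mathbb E\sum_{|p|=J}w_p|f_p-f'_p|^2\lesssim\frac{m\Lambda_J}v .$$

The weights in (A.9) sum to at most $J+1$. By Cauchy–Schwarz, (A.7) and (A.1),
$$
\mathbb E\big(\mu_S(z)-\mu_{S'}(z)\big)^2\lesssim(J+1)(J+\Lambda_J)\frac mv\lesssim\frac{m\log^3n}{\varepsilon n}.
$$
Integrating over $z$ and adding (A.5) yields
$$\frac\alpha m\lesssim\frac{\log^3n}{\varepsilon n}. \tag{A.10}$$

### A.5. Risk Stability

Take $(S,S')=(S^n,S_{-1})$, with outputs $h,h'$. Both runs have $n_0\ge n/4$. Outside an event of probability $O(1/n)$, the conclusion of Lemma A.1 holds for both, and both base hypotheses have risk at most $L^*+\rho$. By (A.4) and (A.1),
$$(L(h)-L(h'))^2\lesssim\rho^2+\frac{\log^2n}{\varepsilon n}. \tag{A.11}$$
By (A.5), unequal budgets therefore contribute $O\big(\rho^2/(\varepsilon k)+\log^2n/(\varepsilon n)\big)$ to $\beta$.

Suppose that the budgets agree, and recall that $|L(h)-L(h')|\le2|\lambda(h)-\lambda(h')|$. If the walks coincide, Lemma A.1 gives $|L(h)-L(h')|\le8\delta_J$. If they first differ at step $j$, their final centers differ by at most $8\sum_{i\ge j}\delta_i\le16\delta_j$, so $|L(h)-L(h')|\le40\delta_j$. By (A.8) and (A.11), the contribution of this case is at most a constant times
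$$
\frac{\log^2n}{\varepsilon n}+\sum_{j=1}^J\min(\delta_j,\rho)^2\Big(\frac1{\Lambda_j}+\frac mv\Big)
\le\frac{\log^2n}{\varepsilon n}+\frac{18J}v+\frac{J\rho^2m}v .
$$
Altogether,
$$\beta\lesssim\frac{\log^2n}\varepsilon\Big(\frac1n+\frac{\rho^2}k\Big).$$
Together with (A.10) and Lemma 2.2, this proves part (B). ∎

## Appendix B. Proof of Theorem 4.3

Let $\mathcal M$ denote the worst-case MSE. Choose $w$ uniformly from $\mathbb F_2^d$. For $0<\gamma\le1/2$, let $x$ be uniform, and let $y=\langle w,x\rangle$ with probability $(1+\gamma)/2$. The parity $w$ has risk $(1-\gamma)/2$, and every other parity has risk $1/2$. Expectations below include the choice of $w$.

Let $F$ be a uniformly random set of $m$ indices, and let $S_{-F}$ be the sample without them. Conditionally on $w$, the tagged sample and the seed, define
$$
f=\mathbb P\big(\mathcal B(S_{-F})=w\big),\qquad f_i=\mathbb P\big(\mathcal B(S_{-F})=w\mid i\in F\big).
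$$
Then $f_i$ does not depend on example $i$, and
$$f_i-f=k\operatorname{Cov}\big(\mathbf 1_{\{\mathcal B(S_{-F})=w\}},\mathbf 1_{\{i\in F\}}\big).$$
The covariance matrix of the indicators $\mathbf 1_{\{i\in F\}}$ has largest eigenvalue $\frac n{n-1}\cdot\frac1k(1-\frac1k)\le\frac1k$. Hence
$$\sum_i(f_i-f)^2\le k/4. \tag{B.1}$$
Put $\tau(\gamma)=\mathbb P_\gamma(1/8\le f\le7/8)$.

**Step 1: Intermediate values of $f$ cause error.** By symmetry, the MSE is unchanged if the partition into folds is uniformly random. Averaging the CV estimate over the partition and the coins of the fold runs cannot increase the MSE. The average equals
$$\tfrac12-\tfrac\gamma2f+e,$$
where $e$ is a conditional mean of the error of a hold-out estimate on $m$ examples. Jensen's inequality and Hoeffding's lemma give $\mathbb P(|e|>\gamma/32)\le2\exp(-m\gamma^2/512)$.

The risk of $\mathcal B(S^n)$ is either $1/2$ or $(1-\gamma)/2$. So the error is at least $\gamma/32$ whenever $1/8\le f\le7/8$ and $|e|\le\gamma/32$. Therefore
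$$\tau(\gamma)\le\frac{1024\,\mathcal M}{\gamma^2}+2\exp(-m\gamma^2/512). \tag{B.2}$$

**Step 2: The success probability changes slowly.** Let $\psi$ equal $0$ on $[0,1/4]$, equal $1$ on $[3/4,1]$, and be linear in between. Put $g(\gamma)=\mathbb E_\gamma\psi(f)$.

Let $b_i=1$ if $y_i=\langle w,x_i\rangle$, and $b_i=-1$ otherwise. The score $s_i=b_i/(1+\gamma b_i)$ has mean zero, is independent of $f_i$, and satisfies $|s_i|\le2$. Thus
$$g'(\gamma)=\sum_i\mathbb E_\gamma\big[s_i\,(\psi(f)-\psi(f_i))\big].$$
By (B.1), we always have $\sum_i|\psi(f)-\psi(f_i)|\le\sqrt{nk}$. If $f\notin[1/8,7/8]$, a nonzero term requires $|f_i-f|\ge1/8$, and (B.1) allows at most $16k$ such terms. Hence
$$g'(\gamma)\le2\sqrt{nk}\,\tau(\gamma)+32k. \tag{B.3}$$

**Step 3: Learning forces a transition.** Put $\gamma_0=\sqrt{d/n}/10$ and $\gamma_1=1/(128k)$. The mutual information between $w$ and the sample is at most $n\gamma^2$. For $\gamma\le\gamma_0$, Fano's inequality gives
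$$\mathbb E_\gamma f\le\frac{n\gamma^2+\log2}{d\log2}\le\frac1{16},$$
where we used that $2\le cd/\log d$ forces $d$ to be large.

At $\gamma_1$, the expected excess risk of $\mathcal B(S_{-F})$ is $\frac{\gamma_1}2(1-\mathbb E_{\gamma_1}f)$. The hypothesis of the theorem therefore gives $\mathbb E_{\gamma_1}f\ge7/8$. In particular $\gamma_0<\gamma_1$. Since $\psi(u)\le4u/3$ and $1-\psi(u)\le4(1-u)/3$, we have $g(\gamma_0)\le1/12$ and $g(\gamma_1)\ge5/6$.

Integrate (B.3) over $[\gamma_0,\gamma_1]$, using (B.2) and $m\gamma_0^2=d/(100k)$:
$$
\frac34\le\frac14+\frac{2048\sqrt{nk}\,\mathcal M}{\gamma_0}+C\,\frac{k^{3/2}}{\sqrt d}\exp\Big(-\frac d{51200\,k}\Big).
$$
The last term is at most $1/4$ when $k\le cd/\log d$ and $c$ is small. Consequently
$$\mathcal M\ge\frac{\gamma_0}{8192\sqrt{nk}}=\frac1{81920\,n}\sqrt{\frac dk}.\qquad∎$$
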